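# Inverse speciation in generative Diffusion Models: a study via Sturm oscillation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along the reverse process of a diffusion model, the modes of the noised density are born at special points of position and noise level, the speciation points. Recent works compute these points from the data and show that they can be very sensitive to errors in the score. We study the inverse problem. For data on the line, we prove that the mean and the $N-1$ speciation points form a global coordinate system on the laws with $N$ atoms. Thus they determine every atom and every weight, and every configuration of points occurs. For an arbitrary compactly supported law, any subset of its speciation points is the full speciation set of a canonical law of least variance, which behaves like a Gauss quadrature rule. The amplification of score errors cancels in the reconstruction: at a pitchfork, an error $\varepsilon$ can move the speciation by $\varepsilon^{1/3}$, but it moves the reconstructed data by $O(\varepsilon)$. In higher dimension global uniqueness fails, while the speciation points remain local coordinates on hierarchical data.

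## 1. Introduction

Diffusion models generate samples by reversing a process that adds Gaussian noise to the data [17]. The reverse dynamics is driven by the score of the noised density. As the noise decreases, this density acquires the modes that eventually settle on the data.

These *speciation events* were first described as symmetry-breaking transitions [3, 14]. Causin and Marta [5, 12] describe them as degenerate critical points of the noised density. They show that the generic event is a fold, whose noise level responds to a score error with a gain $1/B$ that can be large. At a pitchfork the response follows a cusp law with exponent $2/3$. Noise windows with a given number of modes are obtained in [4]. All these results go from the data to the speciations.

The opposite direction has a history in scale-space theory, where degenerate points of this kind are called top points. Johansen et al. [8] proved a uniqueness theorem from top points for band-limited signals, and top points enriched with derivatives have been used for approximate image reconstruction [10]. Other uniqueness theorems require whole zero-crossing curves [18], or zero sets at infinitely many scales [1]. These results do not cover the recovery of a finite dataset from its speciation points, nor do they say which points can occur.

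A count suggests what to expect. A law with $N$ atoms in $\mathbb R^d$ has $N(d+1)-1$ parameters. Passing from one mode to $N$ takes $N-1$ speciations, each described by $d+1$ numbers, and the mean supplies exactly the $d$ numbers that are missing. We therefore ask: *are the speciation points and the mean a system of coordinates for the data?*

The main contributions are the following.

- *Speciation points as coordinates.* On the line the answer is yes, globally and with no genericity assumption. Any real number and any $N-1$ points of the position–noise half-plane are the mean and the speciation points of exactly one law with $N$ atoms (Theorem 5.1).
- *Data of least variance.* Speciations can be deleted without moving the others, and there is a unique way of doing so with least variance. A finite set of speciations also gives intervals that must contain data (Theorem 5.3).
- *Stability with respect to score perturbations.* The inverse map is analytic at folds and pitchforks alike. The reconstruction error is linear in the score error, with no gain $1/B$ and no cusp law (Theorems 6.1 and 6.2).
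- *Dimension of the data space.* For $d\ge2$, non-congruent datasets can share their mean and speciation points. In every dimension these quantities are local coordinates on hierarchical data (Section 7).

Our tool is Sturm's principle for parabolic equations [2, 13], which we apply to the *difference of two scores*. Counting zeros along the heat flow is an established method for Gaussian mixtures [9, 16, 20]. The closest result in form is Heins' theorem [6]: a finite Blaschke product is determined, up to post-composition with a disc automorphism, by its critical points, and these are arbitrary. We borrow the scheme of proof by invariance of domain from Zakeri's treatment of that theorem [19].

*Structure of the paper.* Section 2 defines the speciation set and Section 3 solves the case of two atoms. Section 4 develops the counting arguments, which Section 5 applies to the inverse problem. Section 6 treats score errors, Section 7 higher dimensions, and Section 8 the limits of the analysis. Technical proofs are in Appendix A.

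## 2. Diffusion models and the speciation set

### 2.1. Noised densities

Until Section 7 the data lie on the line. Let $\mathcal P_c$ be the set of compactly supported probability measures, and let $\bar\mu$ be the mean of $\mu$. We write $\mu_k\to\mu$ for weak convergence with supports in a common bounded set. The laws
$$\nu=\sum_{i=1}^Na_i\delta_{y_i},\qquad y_1<\dots<y_N,\quad a_i>0,$$
form a set $\mathcal P_N$, which we identify with an open convex subset of $\mathbb R^{2N-1}$.

We parametrize the noise by its accumulated variance $\eta$. The Ornstein–Uhlenbeck process reduces to this case by a rescaling [5, Sect. 2.2]. On $\mathbb H:=\mathbb R\times(0,\infty)$ we set
$$p^\mu_\eta:=\mu*\mathcal N(0,\eta),\qquad S^\mu_\eta:=\partial_x\log p^\mu_\eta .$$
These functions are real analytic on $\mathbb H$. If $\mu_k\to\mu$, they converge locally uniformly with all their derivatives. Let $m_\eta(x)$ and $C_\eta(x)$ be the posterior mean and variance of the clean datum. Tweedie's identities and the heat equation give
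$$S=\frac{m-x}{\eta},\qquad \partial_xm=\frac C\eta,\qquad \partial_\eta S=\tfrac12S_{xx}+SS_x .\tag{2.1}$$

### 2.2. Speciation points and their multiplicity

**Definition 2.1.** Let $f$ be real analytic on $\mathbb H$, with $f(\cdot,\eta)\not\equiv0$ for every $\eta$. We denote by $s_f(\eta)$ the number of sign changes of $f(\cdot,\eta)$. We denote by $\mathcal Z(f)$ the multiset of points $(x,\eta)$ at which $f(\cdot,\eta)$ has a zero of order $r\ge2$, each with multiplicity $\lfloor r/2\rfloor$. The *speciation set* of $\mu$ is
$$\mathcal S(\mu):=\mathcal Z(S^\mu).$$

Cardinalities and inclusions always take multiplicities into account. Speciation points are the soft critical points of [5]. By Lemma 4.1 below, the multiplicity is the number of modes gained there as $\eta$ decreases.

**Remark 2.2.** At a speciation point, the reduced coefficients of [5] are $A=S_{xx}$ and $B=\partial_\eta S=A/2$. If $A=0$, then $\partial_\eta S_x=S_{xxx}/2$. The points of multiplicity one are thus the nondegenerate folds ($r=2$) and the pitchforks ($r=3$).

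## 3. The inverse problem: an introductory example

Let us look for all the doublets that speciate at a given point $(x_c,\sigma^2)$. By (2.1), the posterior there must have mean $x_c$ and variance $\sigma^2$. The two-point laws with these moments have atoms
$$y_1=x_c-\sigma e^{-\theta},\qquad y_2=x_c+\sigma e^{\theta},\qquad\theta\in\mathbb R,$$
with weights proportional to $e^\theta$ and $e^{-\theta}$. Dividing by the Gaussian likelihood, we find the prior weights and the mean:
$$\log\frac{a_2}{a_1}=\ell(\theta):=\sinh2\theta-2\theta,\qquad \bar\nu=x_c+\sigma\Bigl(\sinh\theta+\cosh\theta\,\tanh\frac{\ell(\theta)}2\Bigr).\tag{3.1}$$
The first relation is a form of the classical bimodality criterion [15]. In the second, the bracket is an odd increasing bijection of $\mathbb R$ with positive derivative. Hence exactly one doublet has a prescribed mean and speciation point, and it depends analytically on them. The speciation is a pitchfork if $\theta=0$. Otherwise the posterior is skewed, the speciation is a fold, and $x_c\ne\bar\nu$.

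The forward problem is less regular. For atoms at $\pm1$ we have $x_c=-\tanh\theta$ and $\sigma^2=\operatorname{sech}^2\theta$, while $\ell\sim\frac43\theta^3$. A small imbalance $\ell$ moves $x_c$ by order $|\ell|^{1/3}$ and $\sigma^2$ by order $|\ell|^{2/3}$. The cusp law thus arises from inverting an analytic map at a critical point.

## 4. Counting the zeros of a score difference

### 4.1. Sturm's principle with multiplicities

The next two lemmas are forms of classical results [2, 13]. They concern real-analytic solutions on $\mathbb H$ of
$$v_\eta=\tfrac12v_{xx}+c\,v,\tag{4.1}$$
with $c$ real analytic and $v(\cdot,\eta)\not\equiv0$ for every $\eta$. We call $v$ *admissible* if, on each strip $\mathbb R\times[\eta,\eta']\subset\mathbb H$, the coefficient $c$ is bounded and $v\to0$ uniformly as $|x|\to\infty$.

**Lemma 4.1 (Local structure; proof in A.1).** *Let $v(\cdot,\eta_0)$ have a zero of order $r\ge1$ at $x_0$, and let $\delta>0$ be small. For all small $\chi\neq0$, the zeros of $v(\cdot,\eta_0+\chi)$ in $[x_0-\delta,x_0+\delta]$ are simple. There are $r$ of them if $\chi<0$, and $r\bmod2$ if $\chi>0$.*

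**Lemma 4.2 (Sturm inequality; proof in A.2).** *If $v$ is admissible and $\eta<\eta'$, then*
$$s_v(\eta)\ \ge\ s_v(\eta')+2\,\bigl|\mathcal Z(v)\cap(\mathbb R\times(\eta,\eta'])\bigr| .$$

The count is initialized at low noise. A *gap* of a finitely supported law is an open interval between consecutive atoms, and a *midpoint* is the centre of a gap. For two laws with disjoint supports, a *block* is a maximal run of atoms of the same law in their merged ordering.

**Lemma 4.3 (Low noise; proof in A.3).** *For all sufficiently small $\eta$:*

1. *if $\nu\in\mathcal P_N$, then $S^\nu_\eta$ has exactly $2N-1$ zeros, all simple, and $N$ of them are modes converging to the atoms as $\eta\to0$;*
2. *if $\nu,\mu$ are finitely supported, have no common atom or midpoint, and form $b$ blocks, then $S^\nu_\eta-S^\mu_\eta$ has at most $b-2$ zeros.*

### 4.2. Number and continuity of the speciations

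**Proposition 4.4.**

1. *For $\mu\in\mathcal P_c$, the set $\mathcal S(\mu)$ is locally finite and its levels are bounded above. Above all these levels, $p^\mu_\eta$ has a single critical point. If $\mu\in\mathcal P_N$, then $|\mathcal S(\mu)|=N-1$.*
2. *If $\mu_k\to\mu$, every point of $\mathbb H$ has arbitrarily small rectangular neighbourhoods $Q$ such that $|\mathcal S(\mu_k)\cap Q|=|\mathcal S(\mu)\cap Q|$ for large $k$.*

*Proof.* Apply Lemma 4.1 to $v=\partial_xp^\mu$, which solves (4.1) with $c=0$. It shows that speciation points are isolated. Now let $Q$ be a closed rectangle such that $S^\mu$ has no zeros on its vertical sides and only simple zeros on its horizontal sides. Following the zeros as $\eta$ increases gives
$$2\,|\mathcal S(\mu)\cap Q|=\#\{\text{zeros on the bottom side}\}-\#\{\text{zeros on the top side}\}.\tag{4.2}$$
By (2.1), all zeros lie in the convex hull of the support. For large $\eta$ we have $C_\eta<\eta$, so there is exactly one zero, and it is simple. Statement 1 follows from (4.2) and Lemma 4.3(1).

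The conditions on $Q$ and the right-hand side of (4.2) are stable under $C^1$ convergence of the score. By Lemma 4.1, each speciation point has arbitrarily small neighbourhoods of this kind. Near any other point, $(S^{\mu_k},\partial_xS^{\mu_k})$ does not vanish for large $k$. This proves statement 2. ∎

### 4.3. A separation theorem

Let $\nu\neq\mu$ be in $\mathcal P_c$, and set $w:=S^\nu-S^\mu$ and $\beta:=\frac12(S^\nu+S^\mu)$. Subtracting the two Burgers equations (2.1) gives
$$w_\eta=\tfrac12w_{xx}+(\beta w)_x .$$
The function $\rho:=\sqrt{p^\nu p^\mu}$ satisfies $\rho_x/\rho=\beta$ and $\rho_\eta/\rho=\frac12(\beta_x+\beta^2)+\frac18w^2$. Therefore
$$v:=\rho w\quad\text{solves (4.1) with}\quad c=\beta_x+\tfrac18w^2 .\tag{4.3}$$
By (2.1), $w$ and $\beta_x$ are bounded on strips. Also $w(\cdot,\eta)\not\equiv0$, because Gaussian convolution is injective. So $v$ is admissible, and **Lemma 4.2 applies to $w$**.

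We also need lower bounds on $s_w$. Since $w=\partial_x\log(p^\nu/p^\mu)$, the function $p^\nu_\eta-p^\mu_\eta$ changes sign at most $s_w(\eta)+1$ times. It cannot then be orthogonal to all polynomials of degree at most $s_w(\eta)+1$. Hence, for every $\eta$,
$$\bar\nu=\bar\mu\ \Rightarrow\ s_w(\eta)\ge1,\qquad\quad \bar\nu=\bar\mu\ \text{ and }\ \operatorname{Var}\nu=\operatorname{Var}\mu\ \Rightarrow\ s_w(\eta)\ge2 .\tag{4.4}$$

The *cells* of $\nu\in\mathcal P_N$ are the $N+1$ components of $\mathbb R\setminus\operatorname{supp}\nu$.

**Proposition 4.5 (Separation).** *Let $\nu\in\mathcal P_N$, $\mu\in\mathcal P_c$ and $\mu\neq\nu$.*

1. *For every $\eta$, $s_w(\eta)\le2N-1$. If $\mu$ gives zero mass to some cell of $\nu$, then $s_w(\eta)\le2N-2$.*
2. *If $\bar\mu=\bar\nu$, then $|\mathcal Z(w)|\le N-1$. In case of equality, $\mu$ gives positive mass to every cell, $\operatorname{Var}\nu<\operatorname{Var}\mu$, and $s_w(\eta)=1$ for all $\eta$ above the levels of $\mathcal Z(w)$.*

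*Proof.* 1. Choose finitely supported $\mu_k\to\mu$ having no atom or midpoint in common with $\nu$. The pair $\nu,\mu_k$ has at most $2N+1$ blocks. If $\mu$ misses a cell, we can choose $\mu_k$ to miss it too, and then there are at most $2N$ blocks. By Lemmas 4.3(2) and 4.2, the asserted bounds hold for $S^\nu-S^{\mu_k}$ at every level. The number of sign changes is lower semicontinuous under pointwise convergence, so the bounds pass to the limit.

2. Suppose that $\mathcal Z(w)$ has at least $k$ points with levels in $(\eta,\eta']$. By statement 1, Lemma 4.2 and (4.4),
$$2N-1\ \ge\ s_w(\eta)\ \ge\ s_w(\eta')+2k\ \ge\ 1+2k .$$
So $k\le N-1$. For $k=N-1$ all these inequalities are equalities. Thus $s_w(\eta')=1$, and $\mu$ charges every cell by statement 1.

In that case the ratio $p^\nu_{\eta'}/p^\mu_{\eta'}$ has a single turning point. It tends to $0$ at $\pm\infty$, because $\mu$ charges both unbounded cells. So $p^\mu_{\eta'}-p^\nu_{\eta'}$ is negative on an interval $(x_1,x_2)$ and positive outside its closure. Since the means agree,
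$$\operatorname{Var}\mu-\operatorname{Var}\nu=\int(x-x_1)(x-x_2)\,(p^\mu_{\eta'}-p^\nu_{\eta'})\,dx>0 .\qquad∎$$

The proposition is relevant because a speciation shared by two laws is a multiple zero of their score difference:
$$\mathcal T\subseteq\mathcal S(\nu)\ \text{ and }\ \mathcal T\subseteq\mathcal S(\mu)\quad\Longrightarrow\quad\mathcal T\subseteq\mathcal Z(w).\tag{4.5}$$

## 5. Speciation points as coordinates

### 5.1. Uniqueness and existence

Let $\operatorname{Sym}^n\mathbb H=\mathbb H^n/\mathfrak S_n$ be the space of multisets of $n$ points. It is homeomorphic to $\mathbb R^{2n}$: identify $\mathbb H$ with $\mathbb C$ and use the elementary symmetric polynomials.

**Theorem 5.1 (Speciation coordinates).** *For every $N\ge1$, the map*
$$\Sigma:\mathcal P_N\longrightarrow\mathbb R\times\operatorname{Sym}^{N-1}\mathbb H,\qquad\Sigma(\nu):=\bigl(\bar\nu,\ \mathcal S(\nu)\bigr),$$
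*is a homeomorphism. In particular, every real number and every finite multiset in $\mathbb H$ are the mean and the speciation set of exactly one finitely supported law.*

*Proof.* By Proposition 4.4, $\Sigma$ is well defined and continuous, and $\mathcal S(\nu)$ determines the number of atoms.

*Injectivity.* Suppose that $\Sigma(\nu)=\Sigma(\mu)$ with $\nu\ne\mu$. By (4.5), $|\mathcal Z(w)|\ge N-1$. By Proposition 4.5(2), $\mu$ charges $N+1$ disjoint cells. This is impossible with $N$ atoms.

*Properness.* Let $\Sigma(\nu_k)$ stay in a compact set. Then there are $L,T$ such that $|\bar\nu_k|\le L$ and $\mathcal S(\nu_k)\subset[-L,L]\times(0,T)$. Let $x_k$ be the only critical point of $p^{\nu_k}_T$, which is its maximum point. We first show that the supports are bounded.

By Lemma 4.3(1), a branch of nondegenerate modes issues from each atom of $\nu_k$. Continue it by the implicit function theorem as $\eta$ increases. Either it accumulates at a speciation point, or it reaches $x_k$ at level $T$. At each point $x$ of the branch, the posterior has mean $x$ and variance less than $T$. So $x$ is within $\sqrt T$ of an atom. The components of the closed $\sqrt T$-neighbourhood of the support have length at most $2N\sqrt T$. Hence every atom is within $2N\sqrt T$ of $[-L,L]$ or of $x_k$.

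Suppose that $|x_k|\to\infty$ along a subsequence. Since the means are bounded, the mass of the atoms near $x_k$ tends to zero. The other atoms stay bounded, so $p^{\nu_k}_T(x_k)\to0$. This contradicts
$$\max_xp^{\nu_k}_T(x)\ge\frac1{N\sqrt{2\pi T}} .$$

The supports are therefore bounded, and a subsequence converges to a law $\nu$ with at most $N$ atoms. The speciation points of $\nu_k$ stay in a compact subset of $\mathbb H$, so $|\mathcal S(\nu)|\ge N-1$ by Proposition 4.4(2). By Proposition 4.4(1), $\nu$ has exactly $N$ atoms, and the subsequence converges in $\mathcal P_N$.

*Surjectivity.* The map $\Sigma$ is a continuous injection between manifolds of dimension $2N-1$. By invariance of domain it is open. By properness its image is closed. The target is connected, so $\Sigma$ is onto. ∎

The role of the mean can be taken by a single data point.

**Corollary 5.2 (One known atom).** *Two distinct laws in $\mathcal P_N$ with the same speciation set have no common atom, and their atoms alternate.*

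*Proof.* We may assume $N\ge2$. By (4.5) and Lemma 4.2, $s_w(\eta)\ge2N-2$ for some $\eta$. This persists when the atoms of $\mu$ are moved slightly, so as to remove common atoms and midpoints. By Lemmas 4.3(2) and 4.2, every such perturbation has $2N$ blocks, that is, its atoms alternate with those of $\nu$. A common atom could be moved to either side, and the two resulting orderings cannot both alternate. ∎

### 5.2. Data of least variance

We now allow arbitrary compactly supported data. The speciation set may be infinite, and it no longer determines the law. It does determine a canonical representative.

**Theorem 5.3 (Least variance).** *Let $\mu\in\mathcal P_c$, and let $\mathcal T\subseteq\mathcal S(\mu)$ be finite or infinite. The class*
$$\mathcal K:=\{\lambda\in\mathcal P_c:\ \bar\lambda=\bar\mu,\ \mathcal S(\lambda)\supseteq\mathcal T\}$$
*contains exactly one law $\nu_{\mathcal T}$ of least variance, and $\mathcal S(\nu_{\mathcal T})=\mathcal T$. Moreover:*

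1. *if $|\mathcal T|=n$ is finite, then $\nu_{\mathcal T}=\Sigma^{-1}(\bar\mu,\mathcal T)$, and every other law in $\mathcal K$ charges each of its $n+2$ cells;*
2. *if $\mathcal T_n\uparrow\mathcal T$ with $|\mathcal T_n|=n$, then the atoms of $\nu_{\mathcal T_n}$ and $\nu_{\mathcal T_{n+1}}$ strictly interlace, and $\nu_{\mathcal T_n}\to\nu_{\mathcal T}$.*

*Proof.* Let $\mathcal T$ be finite and $\nu:=\Sigma^{-1}(\bar\mu,\mathcal T)$. By (4.5), every $\lambda\in\mathcal K\setminus\{\nu\}$ falls in the equality case of Proposition 4.5(2). This proves all the claims for finite $\mathcal T$. Taking $\lambda=\nu_{\mathcal T_{n+1}}$ and $\nu=\nu_{\mathcal T_n}$ gives the interlacing.

Let $\mathcal T$ be infinite and $\nu_n:=\nu_{\mathcal T_n}$. By statement 1, all $\nu_n$ are supported in the convex hull of $\operatorname{supp}\mu$. Let $\nu$ be a subsequential limit. Since $\mathcal T$ is locally finite, Proposition 4.4(2) gives $\mathcal S(\nu)=\mathcal T$, so $\nu\in\mathcal K$.

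Let $\lambda\in\mathcal K\setminus\{\nu\}$. Then $\operatorname{Var}\nu_n<\operatorname{Var}\lambda$ for all $n$, so $\operatorname{Var}\nu\le\operatorname{Var}\lambda$. Fix $\eta$ above all the levels of $\mathcal T$. By Proposition 4.5(2), $\mathcal Z(S^{\nu_n}-S^\lambda)=\mathcal T_n$ and $S^{\nu_n}_\eta-S^\lambda_\eta$ changes sign once. Hence $S^\nu_\eta-S^\lambda_\eta$ changes sign at most once. By (4.4), $\operatorname{Var}\nu\ne\operatorname{Var}\lambda$. So $\nu$ is the unique minimizer, and the whole sequence converges to it. ∎

Thus the mean and the first $n$ speciations met during generation determine $n+1$ points that separate the support of the data, unless the data law is $\nu_{\mathcal T}$ itself. This is the analogue of the separation theorem for Gauss quadrature [11], and classical quadrature is a special case.

**Example 5.4 (Gauss–Hermite rule).** Let $\xi_i,\omega_i$ be the $N$ Gauss nodes and weights of $\mathcal N(0,1)$, and let $\nu\propto\sum_i\omega_ie^{\xi_i^2/2}\delta_{\xi_i}$. The posterior at $(0,1)$ has Gaussian moments up to order $2N-1$. So $S^\nu_1$ vanishes to order at least $2N-1$ at the origin. Hence $\nu$ is the law with mean $0$ whose $N-1$ speciations all occur at $(0,1)$.

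**Remark 5.5 (Relation with Heins' theorem).** Since $\partial_\eta p=\frac12p_{xx}$, the speciation points are the critical points of $p$ as a function on $\mathbb H$. With Cauchy noise of scale $\eta$, the density would be $\frac1\pi\operatorname{Im}\sum_ia_i/(y_i-x-\mathrm i\eta)$. Its critical points are those of a Blaschke product of the half-plane. Theorem 5.1 is thus a counterpart of Heins' theorem for the heat equation.

## 6. Stability of the reconstruction under perturbations of the score

Let $n=N-1$. For distinct points $z=(z_1,\dots,z_n)$ of $\mathbb H$, define
$$F(\nu;z):=\Bigl(\bar\nu,\ \bigl(S^\nu(z_k),\,\partial_xS^\nu(z_k)\bigr)_{k=1}^n\Bigr)\in\mathbb R^{2N-1}.$$

**Theorem 6.1 (Analytic inverse).**

1. *The differential $D_\nu F$ is invertible for every $\nu\in\mathcal P_N$ and all distinct $z_1,\dots,z_n$.*
2. *The map $\Sigma^{-1}$ is real analytic wherever the speciation points are distinct. There, its differential is invertible if and only if all of them are folds.*

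*Proof.* 1. Let $\nu_\varepsilon$ be a line through $\nu$ in $\mathcal P_N$ with nonzero velocity, and let a dot denote $\partial_\varepsilon$ at $\varepsilon=0$. Then $\int\dot p\,dx=0$ and $\dot S=(\dot p/p)_x$. Distinct translates of a Gaussian and of its derivative are linearly independent. Hence $\dot p(\cdot,\eta)\not\equiv0$, and so $\dot S(\cdot,\eta)\not\equiv0$.

Linearizing (2.1) gives $\dot S_\eta=\frac12\dot S_{xx}+(S\dot S)_x$. As in (4.3), $v:=p\dot S=\dot p_x-S\dot p$ is admissible, now with $c=S_x$. By Proposition 4.5(1), $(S^{\nu_\varepsilon}-S^\nu)/\varepsilon$ has at most $2N-2$ sign changes at each level. The same holds for its limit $\dot S$.

Suppose that the velocity is in the kernel of $D_\nu F$. Then $\int x\dot p\,dx=0$. If $\dot p/p$ were monotone, $\dot p$ would change sign only once, and it could not be orthogonal to both $1$ and $x$. So $s_{\dot S}\ge1$ at every level. Moreover $z_1,\dots,z_n\in\mathcal Z(\dot S)$. Lemma 4.2 gives $s_{\dot S}(\eta)\ge2n+1=2N-1$ for small $\eta$, a contradiction.

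2. The continuous map $(\bar y,z)\mapsto\Sigma^{-1}(\bar y,z)$ solves $F(\nu;z)=(\bar y,0)$. It is analytic by statement 1 and the implicit function theorem. Its differential is invertible exactly when each block
$$\frac{\partial(S,S_x)}{\partial(x,\eta)}(z_k)=\begin{pmatrix}0&A_k/2\\A_k&\partial_\eta S_x\end{pmatrix}$$
is invertible, that is, when all $A_k\ne0$. ∎

We now consider an approximate score $S^\nu+\delta S$, such as a learned one. We do not assume that it is the score of any law. By [5, Sect. 7], an error of size $\varepsilon$ can shift the level of a fold by order $\varepsilon/|B|$, and can move a pitchfork by order $\varepsilon^{1/3}$ in space. These displacements cancel when the data are reconstructed.

**Theorem 6.2 (Linear stability).** *Let $\nu\in\mathcal P_N$ have distinct speciation points $z_1,\dots,z_n$, each a fold or a pitchfork. There are disjoint rectangular neighbourhoods $Q_k$ of $z_k$ and constants $\varepsilon_0,K>0$ with the following property. Let $\delta S$ and $\partial_x\delta S$ be continuous and bounded by $\varepsilon\le\varepsilon_0$ on $\bigcup_kQ_k$. Then:*

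1. *each $Q_k$ contains a point $\tilde z_k$ where $S^\nu+\delta S$ and its $x$-derivative vanish;*
2. *for any choice of such points and any $\bar y$ with $|\bar y-\bar\nu|\le\varepsilon$,*
$$\bigl\|\Sigma^{-1}(\bar y,\tilde z)-\nu\bigr\|_\infty\le K\varepsilon .$$

*One may take for $K$ any number larger than $\|(D_\nu F(\nu;z))^{-1}\|_\infty$. This quantity is finite and continuous in $\nu$, also where a fold degenerates into a pitchfork.*

*Proof.* Fix such a $K$. By continuity of $D_\nu F$, there is a ball $U$ around $\nu$ such that
$$\|\nu'-\nu\|_\infty\le K\,\|F(\nu';z')-F(\nu;z')\|_\infty$$
for $\nu'\in U$ and $z'$ near $z$. Choose the $Q_k$ as in (4.2). By Theorem 5.1, we may take them and $\varepsilon_0$ so small that this estimate applies to all $z'\in\prod_kQ_k$, with $\Sigma^{-1}(\bar y,z')\in U$.

For small $\varepsilon_0$, the perturbed field has no zeros on the vertical sides of $Q_k$. It has two more zeros on the bottom side than on the top side. If all its zeros in $Q_k$ were simple, their number would not depend on $\eta$. This proves statement 1.

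Let $\tilde\nu:=\Sigma^{-1}(\bar y,\tilde z)$. At $\tilde z_k$ we have $S^{\tilde\nu}=\partial_xS^{\tilde\nu}=0$, while $S^\nu=-\delta S$ and $\partial_xS^\nu=-\partial_x\delta S$. Hence $\|F(\tilde\nu;\tilde z)-F(\nu;\tilde z)\|_\infty\le\varepsilon$, which proves statement 2. ∎

## 7. Dimension of the data space

In $\mathbb R^d$ we use the soft critical points of [5], where $S=0$ and the Hessian $H=\nabla S$ is singular and negative semidefinite. Equivalently, $m_\eta(x)=x$ and $\lambda_{\max}(C_\eta(x))=\eta$, where $C_\eta$ is now the posterior covariance matrix. Such a point is a *nondegenerate fold* if $\ker H=\operatorname{span}\{e\}$ and both
$$A=\nabla^3\log p\,(e,e,e),\qquad B=\langle e,\partial_\eta S\rangle$$
are nonzero. The system $(S,\lambda_{\max}(H))=0$ then has an invertible Jacobian in $(x,\eta)$, so the fold depends smoothly on the data.

If the data lie on a line, the density is a product with a transverse Gaussian. The soft critical points are then the speciation points on that line.

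### 7.1. Failure of global uniqueness

**Proposition 7.1.** *For $d\ge2$, there are two non-congruent laws with four atoms that have the same mean and the same soft critical points.*

*Proof.* It suffices to take $d=2$. Let $\nu$ be uniform on the points $(\pm a,\pm b)$, with $a>b>0$. Its density is the product of two symmetric doublets, so $H$ is diagonal. By Section 3, the soft critical points are $(0,0)$ at level $a^2$ and $(\pm x_*,0)$ at level $b^2$. Here $\pm x_*$ are the modes of the first factor at level $b^2$. These three points lie on the first axis. Theorem 5.1 provides a law with four atoms on that axis, with mean zero and exactly these speciation points. ∎

### 7.2. Local coordinates on hierarchical data

A law with $N$ atoms in $\mathbb R^d$ is *regular* if two conditions hold:

- it has exactly $N-1$ soft critical points, all nondegenerate folds;
- the map $\Sigma$, which sends the atoms and weights to the mean and these folds, has an invertible differential.

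A point mass is regular.

**Theorem 7.2 (Hierarchical data; proof in A.4).** *The regular laws with $N$ atoms form an open set, on which $\Sigma$ is a local diffeomorphism. Let $\nu$ be regular, with an atom $y$ of weight $a$. Let $g\in\mathbb R^d\setminus\{0\}$ and $\alpha\in(0,1)\setminus\{\frac12\}$. Then*
$$\nu_\varepsilon:=\nu-a\delta_y+a\alpha\,\delta_{y+\varepsilon(1-\alpha)g}+a(1-\alpha)\,\delta_{y-\varepsilon\alpha g}$$
*is regular for all sufficiently small $\varepsilon>0$.*

By induction, for every $d$ and every binary tree, the data obtained by unbalanced splittings at sufficiently separated scales are locally determined by their mean and speciation points. Each of these points can be moved freely while the others stay fixed.

**Remark 7.3 (Projections).** Global uniqueness returns if the data are projected before they are noised. Take $(d-1)N+1$ directions, any $d$ of them independent. The means and speciation sets of the projections determine the projected laws, by Theorem 5.1. These determine a law with $N$ atoms by the argument of Heppes [7]. Indeed, a nonzero vector is orthogonal to at most $d-1$ of the directions. So any point is separated, in some projection, from all the atoms different from it, and its mass can be read there.

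## 8. Discussion and conclusions

For finite data on the line, the speciation points and the mean contain exactly the information in the data. A shared speciation uses up two sign changes of the difference of two scores, and a shared mean uses up one more. Two laws with $N$ atoms have only $2N-2$ available. The same count yields the law of least variance and the invertibility of the linearized problem. In these coordinates, the gain $1/B$ and the cusp law reflect the degeneracy of the analytic map from speciations to data, which is why they do not affect the reconstruction.

The analysis has the following limits.

1. *Weights.* Uniqueness covers empirical measures, but existence requires free weights. We do not characterize the configurations produced by equally weighted samples.
2. *Size of the constants.* The constant in Theorem 6.2 depends on the data. We have no bound on its growth with $N$, or as two speciation points merge.
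3. *Higher dimension.* Theorem 7.2 is local. The two laws in Proposition 7.1 have different critical directions, and we do not know whether adding these directions restores uniqueness for generic data.

## Appendix A. Technical proofs

### A.1. Proof of Lemma 4.1

By (4.1) and induction, $\partial_\eta^kv$ equals $2^{-k}\partial_x^{2k}v$ plus a combination of lower $x$-derivatives. At $(x_0,\eta_0)$, therefore, $\partial_x^j\partial_\eta^kv$ vanishes for $j+2k<r$ and equals $2^{-k}\partial_x^rv$ for $j+2k=r$.

It follows that $|\chi|^{-r/2}v(x_0+\sqrt{|\chi|}\,\xi,\eta_0+\chi)$ converges, locally uniformly in $\xi\in\mathbb C$. The limit is a nonzero multiple of the Hermite polynomial $He_r(\xi)$ as $\chi\uparrow0$, and of $He_r(\mathrm i\xi)$ as $\chi\downarrow0$. The first has $r$ simple real zeros. The second has $r$ simple zeros, of which $r\bmod2$ are real.

By Rouché's theorem, $v(\cdot,\eta_0+\chi)$ has exactly $r$ complex zeros in the disc $|x-x_0|\le\delta$. By Hurwitz's theorem, after rescaling they converge to the zeros of the limit polynomial, so they are simple. Those converging to a real zero are real, because the zero set is invariant under conjugation. ∎

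### A.2. Proof of Lemma 4.2

We first show that $s_v$ is nonincreasing. Let $v(\cdot,\eta')$ have alternating signs at $x_0<\dots<x_k$. Let $\Omega_j$ be the component of $\{v\neq0\}$ in $\mathbb R\times[\eta,\eta']$ that contains $(x_j,\eta')$, and fix $\kappa>\sup c$ on this strip.

The function $u(x,t):=e^{-\kappa t}|v(x,t)|$ vanishes on the relative boundary of $\Omega_j$ and at infinity. So it attains a positive maximum in $\Omega_j$. If the maximum were at a level $t>\eta$, we would have there
$$0\le u_t-\tfrac12u_{xx}=(c-\kappa)u<0 .$$
Thus $\Omega_j$ contains a path from $(x_j,\eta')$ to the bottom of the strip. Consecutive paths carry opposite signs, so they are disjoint and their endpoints keep the same order. Hence $s_v(\eta)\ge k$.

Now take finitely many zeros at a level $\eta_0$, of orders $r_1,r_2,\dots$. By Lemma 4.1, just below $\eta_0$ they give
$$\sum_jr_j=\#\{j:r_j\text{ odd}\}+2\sum_j\lfloor r_j/2\rfloor$$
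simple zeros. The sign changes at level $\eta_0$ are the zeros of odd order. Applying this at any finite set of levels in $(\eta,\eta']$, and using monotonicity in between, gives the inequality. ∎

### A.3. Proof of Lemma 4.3

We use three facts about a finitely supported law $\nu$ as $\eta\to0$.

- (a) Outside any fixed neighbourhood of the midpoints, the posterior concentrates exponentially fast on the nearest atom $\pi^\nu(x)$. So $m^\nu\to\pi^\nu$ and $\partial_xm^\nu\to0$ uniformly there.
- (b) Since $m^\nu$ is nondecreasing, near the midpoint of $(y_i,y_{i+1})$ its values lie in $[y_i-o(1),y_{i+1}+o(1)]$.
- (c) Everywhere, $\partial_xm^\nu=C/\eta\ge\operatorname{dist}(m^\nu,\operatorname{supp}\nu)^2/\eta$.

*Statement 1.* The zeros of $S^\nu$ are those of $m^\nu-x$. By (a), away from the midpoints there is exactly one near each atom, and it is a nondegenerate mode. Across a small neighbourhood of a midpoint, $m^\nu-x$ passes from negative to positive values. At any zero there, $m^\nu=x$ is far from the atoms, so the derivative is positive by (c). Hence there is exactly one such zero, and it is simple.

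*Statement 2.* The zeros are those of $m^\nu-m^\mu$. The supports are disjoint, so by (a) all zeros lie near midpoints. Let $x_0$ be the midpoint of a gap $J$ of $\nu$. It is not a midpoint of $\mu$, so near $x_0$ we have $m^\mu\to y':=\pi^\mu(x_0)$ and $\partial_xm^\mu\to0$.

By (b), a zero near $x_0$ requires $y'\in J$. At such a zero $m^\nu$ is close to $y'$, so $\partial_x(m^\nu-m^\mu)>0$ by (c). There is therefore at most one zero near $x_0$, and none unless $J$ contains an atom of $\mu$. The same holds with the two laws exchanged. The gaps of either law that contain atoms of the other correspond bijectively to the blocks other than the first and the last. There are $b-2$ of them. ∎

### A.4. Proof of Theorem 7.2

*A gap estimate.* Let all weights be at least $a_0$, and let $(x,\eta)$ be a soft critical point. The posterior satisfies $\mathbb E|Y-x|^2\le d\eta$, so some atom $y_i$ is within $\sqrt{d\eta}$ of $x$. An atom $y_j$ at distance $u\sqrt\eta$ from $y_i$, with $u\ge\sqrt d$, has posterior weight at most
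$$\frac{a_j}{a_0}\,e^{d/2}\,e^{-(u-\sqrt d)^2/2}.$$
Choose $u_0\ge\sqrt d$ such that $a_0^{-1}e^{d/2}u^2e^{-(u-\sqrt d)^2/2}\le\frac12$ for $u\ge u_0$.

Suppose that every atom is at distance at most $\rho$ or at least $\Delta$ from $y_i$. If $\Delta\ge u_0\sqrt\eta$, then
$$\eta=\lambda_{\max}(C)\le\mathbb E|Y-y_i|^2\le\rho^2+\eta/2 .$$
Hence
$$\eta\le2\rho^2\qquad\text{or}\qquad\eta>\Delta^2/u_0^2 .\tag{A.1}$$

*Openness.* Take $\rho=0$ in (A.1). The soft critical points of all laws with $N$ atoms near a given one then have levels bounded away from zero. They lie in the convex hull of the atoms, with $\eta$ at most the squared diameter, hence in a fixed compact set. Near a regular law, the only soft critical points are therefore the continued folds. So regularity is an open condition, and $\Sigma$ is a local diffeomorphism.

*The doublet.* Let $\omega=(g,\alpha)$, and consider the centred doublet $\alpha\delta_{(1-\alpha)g}+(1-\alpha)\delta_{-\alpha g}$. By Section 3 and scaling, it has a single soft critical point
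$$\Gamma(\omega)=\bigl(f_1(\alpha)\,g,\ f_2(\alpha)\,|g|^2\bigr).$$
For $\alpha\ne\frac12$ this is a nondegenerate fold and $f_1(\alpha)\ne0$. On variations of $\alpha$ and $|g|$, the differential $D\Gamma$ is invertible by Theorem 6.1(2). On $g^\perp$ it is multiplication by $f_1(\alpha)$. So $D\Gamma$ is invertible.

*Counting the folds of $\nu_\varepsilon$.* Let $\vartheta$ denote the atoms and weights of $\nu$. For fixed small $\varepsilon$, the pair $(\vartheta,\omega)$ is a local chart for laws with $N+1$ atoms. Apply (A.1) with $\rho=\varepsilon|g|$ at the two new atoms, and with $\rho=0$ at all atoms. There are constants $c_1,c_2>0$, independent of $\varepsilon$, such that each soft critical point of $\nu_\varepsilon$ lies in one of two regions:
$$\text{(I)}\quad\eta\ge c_1;\qquad\qquad\text{(II)}\quad c_1\varepsilon^2\le\eta\le c_2\varepsilon^2,\quad|x-y|\le c_2\varepsilon .$$

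The splitting preserves mass and barycentre. So on compact subsets of $\mathbb R^d\times(0,\infty)$ we have $S^{\nu_\varepsilon}-S^\nu=O(\varepsilon^2)$, together with all derivatives in $(x,\eta,\vartheta,\omega)$. By compactness and the implicit function theorem, region (I) contains exactly the $N-1$ continued folds of $\nu$. With the mean, they form a vector
$$\Sigma(\vartheta)+O(\varepsilon^2)\quad\text{in }C^1(\vartheta,\omega).\tag{A.2}$$

In region (II), set $x=y+\varepsilon\xi$ and $\eta=\varepsilon^2\tau$. The other atoms have exponentially small posterior weight. So $\varepsilon S^{\nu_\varepsilon}$ converges to the score of the centred doublet, with all derivatives in $(\xi,\tau,\vartheta,\omega)$. Hence there is exactly one soft critical point $(x',\eta')$ in (II). It is a nondegenerate fold, and
$$\bigl((x'-y)/\varepsilon,\ \eta'/\varepsilon^2\bigr)=\Gamma(\omega)+o(1)\quad\text{in }C^1(\vartheta,\omega).\tag{A.3}$$

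*Invertibility.* Let $(\dot\vartheta,\dot\omega)$ be a tangent vector along which the mean and all $N$ folds are stationary. Since $D\Sigma(\vartheta)$ is invertible, (A.2) gives $|\dot\vartheta|=O(\varepsilon^2)|\dot\omega|$. Then (A.3) gives
$$D\Gamma\,\dot\omega=(-\dot y/\varepsilon,\,0)+o(1)|\dot\omega|=o(1)|\dot\omega| .$$
For small $\varepsilon$ this forces $\dot\omega=0$, and hence $\dot\vartheta=0$. The source and the target both have dimension $(N+1)(d+1)-1$, so the differential is invertible. ∎
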